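\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Exact Minimax Risk of the Procrustes-Wasserstein Problem:\\ Informational Results in Low, Logarithmic and High Dimensions}
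\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planted Procrustes-Wasserstein problem, one observes $n$ Gaussian points in $\R^d$ and a rotated, shuffled copy of them with noise level $\sigma$. Even, Ganassali, Maier and Massouli\'e gave conditions for estimating the rotation consistently. We determine the optimal error. When $d\to\infty$ and $n$ exceeds a fixed power of $d$, the minimax squared Frobenius risk is $(1+o(1))\binom d2\sigma^2/m$ for an explicit effective sample size $m$. This holds for every constant or polynomially small (in $d$) noise level, whether $d$ is much smaller than, comparable to, or much larger than $\log n$. In particular it covers regimes where the matching cannot be recovered. In fixed dimension we find the minimax rate up to constants, outside a narrow range of noise levels. We also find the optimal transport cost for $1\ll d\ll\log n$. The upper bounds come from a pairwise pseudo-likelihood, and the lower bounds for the rotation from estimates of the Fisher information that survives the shuffling.
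\end{abstract}

\section{Introduction}

Two embeddings of the same objects often come in unrelated coordinate systems and without a correspondence between their points. Unsupervised translation is a standard example \cite{grave}. The change of coordinates is then of interest in itself, since it is what one applies to new points.

We study the planted model of Even, Ganassali, Maier and Massouli\'e \cite{egmm}. One observes $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, where
\begin{equation}\label{eq:model}
y_i=Q^\star x_{\pi^\star(i)}+\sigma z_i,\qquad i\in[n].
\end{equation}
The $x_i$ and $z_i$ are independent $\cN(0,I_d)$ vectors. The orthogonal matrix $Q^\star\in\cO(d)$ and the permutation $\pi^\star$ are unknown.

The main theorems of \cite{egmm} show that $\|\hat Q-Q^\star\|_F^2=o(d)$, together with a transport cost $o(d)$, is achievable in two regimes. The first is $\sigma\to0$ with $2\log n\le d\ll n/\log n$. The second is $\sigma\ll d^{-1/2}$ with $d\ll\log n$. We replace these sufficient conditions by matching upper and lower bounds on the error.
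\begin{itemize}
\item[$(i)$] In growing dimension we compute the minimax risk for $Q^\star$, including its leading constant (Theorem~\ref{thm:main}). One formula and one estimator cover $d\ll\log n$, $d\asymp\log n$ and $d\gg\log n$. For instance, if $\sigma$ is any constant and $1\ll d\ll\log n$, the risk is equivalent to $\binom d2\sigma^2(1+\sigma^{-2})^{-d-1}$. This is exponentially small in $d$ and does not depend on $n$.
\item[$(ii)$] In fixed dimension we show that, as the noise grows, the minimax rate is successively $\sigma^2/n$, $(\sigma/\sqrt{\log n})^{d+2}$ and $\sigma^{2d+4}$ (Theorem~\ref{thm:fixed}).
\item[$(iii)$] We obtain a transport cost $O(\sigma^2d)$ in all these regimes, and the exact optimal cost for constant $\sigma$ and $1\ll d\ll\log n$ (Theorem~\ref{thm:transport}).
\end{itemize}

\subsection{Discussion and related work}

\emph{Recovering the matching.} Most work on \eqref{eq:model} concerns $\pi^\star$. For known $Q^\star$, see \cite{dck,knw}, and \cite{wyfm} for an all-or-nothing transition of the Euclidean error in high dimension. For unknown $Q^\star$ and $d\ll\log n$, Wang, Wu, Xu and Yolou \cite{wwxy} prove exact recovery when $\sigma\ll n^{-2/d}$ and almost exact recovery when $\sigma\ll n^{-1/d}$. Gong and Li \cite{gl} give an algorithmic counterpart.

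In high dimension, Niu, Schramm and Xu \cite{nsx} strengthen \cite{egmm} to exact recovery when $(1+\sigma^2)^{-1}\gtrsim\max(\log n/d,\sqrt{\log n/n})$. Wang and Hu \cite{wh} prove almost exact recovery for $d\ll\sqrt{n\log n}$ once $\frac d2\log(1+\sigma^{-2})\ge(1+\eps)\log n$, with a matching converse. They also find the threshold for $d\asymp\sqrt{n\log n}$.

When $\pi^\star$ is recovered exactly, estimating $Q^\star$ becomes the classical Procrustes problem. Our results also apply far below these thresholds, where we know of no published matching bounds for the error on $Q^\star$. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Dimension & Noise & Conclusion\\
\midrule
\cite{wwxy} & $d\ll\log n$ & $\sigma\ll n^{-1/d}$ & almost exact matching\\
\cite{nsx,wh} & $d\gtrsim\log n$ & below a matching threshold & exact or almost exact matching\\
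\cite{egmm} & $2\log n\le d\ll n/\log n$ & $\sigma\ll1$ & $\ell^2=o(d)$\\
\cite{egmm} & $d\ll\log n$ & $\sigma\ll d^{-1/2}$ & $\ell^2=o(d)$\\
Theorem~\ref{thm:main} & $1\ll d\le n^{c}$ & $e^{-o(\sqrt d)}\le\sigma=O(1)$ & minimax $\ell^2$ risk, exact constant\\
Theorem~\ref{thm:fixed} & fixed & $\sigma\le 1$, outside a window & minimax $\ell^2$ rate\\
\bottomrule
\end{tabular}
\caption{Results for unknown $Q^\star$, with $\ell^2=\|\hat Q-Q^\star\|_F^2$. Ours assume \eqref{eq:standing}.}\label{tab}
\end{table}

\emph{Broken samples.} Inference from pairs whose pairing is lost is the broken sample problem. Bai and Hsing \cite{bh} and Jiao, Wu and Xu \cite{jwx} show that its information content can stay bounded as $n\to\infty$. Gong, Wu and Xu \cite{gwx} estimate a regression vector consistently without recovering the matching, by maximizing a bilinear statistic of the two samples.

Our criterion is the all-pairs pseudo-likelihood, which Bi, Schmitzer and Stier \cite{bss} use for many independent broken samples. It is also a relative of kernel correlation \cite{tk}. What is new here is its efficiency for a single sample in growing dimension. Alternating cycles, which enter our lower bound, are a standard tool for planted matchings \cite{dwxy,knw}. We use them with signs, to build a control variate for the score.

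\subsection{Problem setting and metrics of performance}

\emph{Notations.} Fix $b\ge1$. Throughout, $n,d\ge2$, the noise level is known, and
\begin{equation}\label{eq:standing}
n^{-b}\le\sigma\le b.
\end{equation}
Constants $c,C>0$ depend only on $b$ unless stated otherwise, and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\mu=\cN(0,I_d)$, and
\[
\rho=(1+\sigma^2)^{-1/2},\qquad s=\sigma\rho=\sqrt{1-\rho^2},\qquad D=\tbinom d2,\qquad N=\min(n,s^{-d}).
\]
A $\rho$-correlated pair of standard Gaussian vectors has density
\[
K(x,y)=s^{-d}\exp\Big(\frac{|y|^2}2-\frac{|y-\rho x|^2}{2s^2}\Big)
\]
with respect to $\mu\otimes\mu$. This is the Mehler kernel. It is symmetric and positive semidefinite on $L^2(\mu)$.

\emph{Performance metrics.} We use the two losses of \cite{egmm},
\[
\ell^2(Q,Q')=\|Q-Q'\|_F^2,\qquad c^2(\pi,\pi')=\frac1n\sum_i|x_{\pi(i)}-x_{\pi'(i)}|^2.
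\]
Random guessing gives about $2d$ for both. The minimax risk is $\cR=\inf_{\hat Q}\sup_{Q^\star,\pi^\star}\E\,\ell^2(\hat Q,Q^\star)$.

\emph{Effective sample size.} With $U',V'$ independent $\chi^2_{d+2}$ variables, define
\begin{equation}\label{eq:m}
m=\E\,\frac{n\kappa}{n-1+\kappa},\qquad \kappa=s^{-d}e^{\rho(U'-V')/2}.
\end{equation}

\begin{remark}
If $\pi^\star$ were known, the risk would be about $D\sigma^2/n$. A candidate pair with likelihood ratio $K$ is a true pair with probability $K/(n-1+K)$, if one ignores all other points. The number $m$ is the expected sum of these probabilities over the true pairs, each weighted by the information it carries on $Q^\star$.
\end{remark}

\emph{Organization of the paper.} Section~\ref{sec:results} states the results and explains the ideas. The proofs are in the appendices.

\section{Informational results}\label{sec:results}

All our upper bounds use the estimator
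\begin{equation}\label{eq:est}
\hat Q\in\argmax_{Q\in\cO(d)}T(Q),\qquad T(Q)=\sum_{i,j=1}^n\log\Big(1+\frac{K(Qx_i,\rho y_j)}{n-1}\Big).
\end{equation}

\subsection{Growing dimensions}

The main result says that, for estimating $Q^\star$, the $n$ shuffled pairs are worth $m$ labelled pairs.

\begin{theorem}\label{thm:main}
There is a constant $C_0=C_0(b)\ge5$ such that, if $d\to\infty$, $n\ge d^{C_0}$ and $\sigma\ge e^{-o(\sqrt d)}$, then
\[
\cR=(1+o(1))\,\frac{D\sigma^2}{m}.
\]
The estimator \eqref{eq:est} attains this risk.
\end{theorem}

There is no upper bound on $n$. Evaluating $m$ gives two transitions, both at $d\asymp\log n$.

\begin{corollary}\label{cor}
Fix $\sigma>0$. Let $d\to\infty$ with $n\ge d^{C_0}$ and $(\log n)/d\to\alpha\in[0,\infty]$. Put $\alpha_1=\frac12\log(1+\sigma^{-2})$ and $\alpha_2=\alpha_1+\sigma^{-2}$.
\begin{enumerate}
\item If $\alpha<\alpha_1$, then $\cR\sim D\sigma^2/n$.
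\item If $\log n=\alpha_1d+(a+o(1))\rho\sqrt d$ with $a\in\R$, then $\cR\sim D\sigma^2/\big(n\,\mathbb P(\cN(0,1)>a)\big)$.
\item If $\alpha\in[\alpha_1,\alpha_2]$, define $t\in[0,1]$ by $\alpha=\alpha_1+t\rho^2/(1-t^2\rho^2)$. Then
\[
-\tfrac1d\log\cR\to(1-t)\alpha+t\alpha_1-\tfrac12\log(1-t^2\rho^2).
\]
\item If $\alpha>\alpha_2$, then $\cR\sim D\sigma^2(1+\sigma^{-2})^{-d-1}$.
\end{enumerate}
\end{corollary}

The value $\alpha_1$ is the threshold for almost exact matching. Between $\alpha_1$ and $\alpha_2$ such a matching is impossible, but more points still improve the estimate of $Q^\star$. Beyond $\alpha_2$ they no longer help, to first order.

The upper bound in Theorem~\ref{thm:main} is non-asymptotic and holds in every dimension.

\begin{proposition}\label{prop:upper}
If $N\ge d^{C_0}$, then for all $Q^\star$ and $\pi^\star$,
\[
\E\,\ell^2(\hat Q,Q^\star)\le(1+N^{-1/5})\,D\sigma^2/m.
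\]
\end{proposition}

It is proved in Appendix~\ref{app:upper}. The lower bound, in Appendix~\ref{app:lower}, is the harder half, because the likelihood is a permanent. The score of the shuffled data is the conditional expectation of the score of the labelled data. We may therefore subtract from the latter any statistic whose conditional expectation is zero. We build one from long alternating cycles, whose two perfect matchings give the same two clouds. It cancels the score of the ambiguous pairs, and leaves a quadratic term whose variance we compute.

\subsection{Fixed dimensions}

For fixed $d$ and large $n$, Theorem~2 of \cite{egmm} gives $\ell^2=O(\sqrt\sigma)$. The true order is $\sigma^{2d+4}$.

\begin{theorem}\label{thm:fixed}
Fix $d\ge2$ and $\eps\in(0,1/d)$. For $n$ large enough, and up to constants depending on $d,\eps,b$,
\[
\cR\asymp\begin{cases}
\sigma^2/n&\text{if } n^{-b}\le\sigma\le n^{-1/d},\\
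(\sigma/\sqrt{\log n})^{d+2}&\text{if } n^{-1/d+\eps}\le\sigma\le(\log n)^{-1/2},\\
\sigma^{2d+4}&\text{if }(\log n)^{-1/2}\le\sigma\le1.
\end{cases}
\]
If $n^{-1/d}<\sigma<n^{-1/d+\eps}$, then $(\sigma/\sqrt{\log n})^{d+2}\lesssim\cR\lesssim\sigma^{d+2}$. The estimator \eqref{eq:est} attains all the upper bounds.
\end{theorem}

The long cycles cost powers of $1/\sigma$, which a fixed dimension cannot absorb. The proof in Appendix~\ref{app:fixed} uses cycles of length four instead, and cancels their errors to high order with a truncated logarithm.

\subsection{From $Q^\star$ to $\pi^\star$}

As in \cite{egmm}, we estimate the permutation by a linear assignment, $\hat\pi\in\argmin_\pi\sum_i|\hat Qx_{\pi(i)}-y_i|^2$.

\begin{theorem}\label{thm:transport}
If $N\ge d^{C_0}$ and $N\to\infty$, then $\E\,c^2(\hat\pi,\pi^\star)\le(4+o(1))\sigma^2d$. If $\sigma$ is fixed and $1\ll d\ll\log n$, then
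\[
\frac{\E\,c^2(\hat\pi,\pi^\star)}{2d}\to1-\frac1{\sqrt{1+\sigma^2}},
\]
and no estimator has a smaller limiting worst-case risk, even if it is given $Q^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:transport}.

\section*{Conclusion}

The effective sample size \eqref{eq:m} gives the optimal error on the rotation on both sides of $d\asymp\log n$. Some cases remain open. We do not obtain the constant in fixed dimension, or in general when $\sigma\le e^{-c\sqrt d}$. Theorem~\ref{thm:fixed} leaves a polylogarithmic gap just above $\sigma=n^{-1/d}$. We do not treat $n<d^{C_0}$, where \cite{nsx} recovers the matching exactly at bounded noise. Finally, we make no claim that \eqref{eq:est} can be computed efficiently.

\appendix

\section{Useful results}

From now on $y_i$ denotes the rescaled observation $\rho y_i$. By equivariance, we compute at $Q^\star=I$ and $\pi^\star=\mathrm{id}$. The pairs $\xi_i=(x_i,y_i)$ are then i.i.d.\ with law $P=K\,\mu\otimes\mu$. Under $P$ we have $y=\rho x+sz$, with $z\sim\mu$ independent of $x$.

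\subsection{Coordinates and scores}

The vectors $u=(x+y)/\sqrt{2(1+\rho)}$ and $v=(x-y)/\sqrt{2(1-\rho)}$ are independent and standard under $P$. Let $U=|u|^2$ and $V=|v|^2$, and let $\theta$ be the angle between $u$ and $v$. With $|x\wedge y|^2=|x|^2|y|^2-\langle x,y\rangle^2$,
\begin{equation}\label{eq:coord}
\begin{aligned}
\log K&=d\log(1/s)+\rho(U-V)/2,& |x\wedge y|^2&=s^2UV\sin^2\theta,\\
|x|^2+|y|^2&=(1+\rho)U+(1-\rho)V,\qquad& 2\langle x,y\rangle&=(1+\rho)U-(1-\rho)V.
\end{aligned}
\end{equation}
Set
\[
p=\frac K{n-1+K},\qquad \omega=\frac{UV\sin^2\theta}{d(d-1)}=\frac{|x\wedge z|^2}{d(d-1)}.
\]
Then $\frac12\min(n,K)\le np\le\min(n,2K)$. A size-biased $\chi^2_d$ variable is $\chi^2_{d+2}$, so $m=n\E[\omega p]$.

A \emph{direction} is a skew-symmetric matrix $A$ with $\|A\|_F=1$. Let $E_1,\dots,E_D$ be the standard orthonormal basis of skew-symmetric matrices. Put $F_Q(x,y)=F(Qx,y)$ and $\partial_AF=\frac{\mathrm d}{\mathrm dt}F_{e^{tA}}|_{t=0}$. The score of a labelled pair is
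\[
S_A=\partial_A\log K=\rho s^{-2}\langle y,Ax\rangle=\langle z,Ax\rangle/\sigma=\langle u,Av\rangle/\sigma.
\]
Suppose that $\phi(Ox,Oy)=\phi(x,y)$ for all $O\in\cO(d)$. Whenever the integrals converge,
\begin{equation}\label{eq:inv}
\int\phi S_A\,d\mu(x)=\int\phi S_A\,d\mu(y)=0,\qquad \E[\phi S_A^2]=\sigma^{-2}\E[\phi\,\omega].
\end{equation}
Indeed, the orthogonal map that fixes $x$ and negates $x^\perp$ changes the sign of $S_A$, and likewise with $y$. For the last identity, invariance under signed permutations makes $(\E[\phi S_{E_a}S_{E_{a'}}])_{a,a'}$ a multiple of the identity, and $\sum_aS_{E_a}^2=D\omega/\sigma^2$.

\subsection{A tilted law}

Let $m_0=n\E p$, and let $\tilde P=(np/m_0)P$, with expectation $\tilde\E$. Define
\[
\bar U=\tilde\E U,\qquad r=s/\sqrt{\bar U},\qquad \Lambda=d\log(4m_0),\qquad w=1+V+\log_+(K/n).
\]

\begin{lemma}\label{lem:tilt}
Assume $N\ge3$.
\begin{itemize}
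\item[(i)] $m_0\ge N/4$, $\;d\le\bar U\le2d/s^2$ and $m_0\bar U/(2d)\le m\le m_0\bar U/d$. Moreover $\log(1/r)\le C\Lambda$.
\item[(ii)] For $q\ge1$, $\|U\|_{L^q(\tilde P)}\le Cq\bar U$ and $\|w\|_{L^q(\tilde P)}\le Cq\Lambda$.
\item[(iii)] $\tilde P(U\ge\bar U,\ \frac14\le V\le d,\ \sin\theta\ge\frac12)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $P(K\ge s^{-d})=1/2$, we have $m_0\ge N/4$. As a function of $\log K$, $\log p$ is concave with slope in $(0,1)$. So under $\tilde P$ the pair $(U,V)$ has a log-concave density. The angle $\theta$ is independent of it and keeps its law. By monotone likelihood ratios, $V$ given $U$ lies stochastically between $\chi^2_d/(1+\rho)$ and $\chi^2_d$. Similarly, $U$ given $V$ lies between $\chi^2_d$ and $\chi_d^2/(1-\rho)$. Now (i) follows from $m/m_0=\tilde\E[UV]/d^2$ and from $\log(1/s)\le C\log N$, which is a consequence of \eqref{eq:standing}.

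A nonnegative log-concave variable exceeds its mean with probability at least $1/e$, and its $L^q$ norm is at most $Cq$ times its mean \cite{lv}. This gives the first bound in (ii). It also gives (iii), because $\tilde P(\frac14\le V\le d\mid U)\ge\frac14$ and $\E\sin^2\theta\ge\frac12$.

It remains to bound $\log_+(K/n)$. If $n\ge s^{-d}$, use $m_0\ge\frac n2P(K>n)$ and the log-concavity of the tail of $\log K$. For $a>0$ they give
\[
\tilde P(K>ne^a)\le2\frac{P(K>ne^a)}{P(K>n)}\le2\frac{P(K>s^{-d}e^a)}{P(K>s^{-d})}\le4P(U>a).
\]
If $n<s^{-d}$, then $\tilde P\le4P$ and $\log K\le C\Lambda+U$. Both cases give (ii).
\end{proof}

\subsection{Fisher information and invisible statistics}

Let $\cF$ be the $\sigma$-field generated by the two unordered clouds, and put
\[
\cI=\sup_A\Big\|\E\Big[\sum_iS_A(\xi_i)\,\Big|\,\cF\Big]\Big\|_2^2\le n/\sigma^2,
\]
where the supremum is over directions.

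\begin{lemma}\label{lem:vt}
$\cR\ge D(1-1/d)^2/(\cI+\pi^2d^4)$.
\end{lemma}

\begin{proof}
Take $\pi^\star$ uniform, so that the unordered clouds are sufficient. Take $Q^\star=e^\Theta$ with $\Theta=\sum_a\theta_aE_a$. The $\theta_a$ are independent, with the squared-cosine density on $[-d^{-2},d^{-2}]$, whose Fisher information is $\pi^2d^4$.

We have $\partial Q^\star/\partial\theta_a=\int_0^1e^{(1-t)\Theta}E_ae^{t\Theta}dt$. This matrix has Frobenius norm at most one, so the Fisher information $\cI_a$ of the data for $\theta_a$ is at most $\cI$. Since $\|\Theta\|_F\le1/d$, the function $\psi_a=\langle Q^\star,E_a\rangle$ satisfies $\partial\psi_a/\partial\theta_a\ge1-1/d$. The van Trees inequality \cite{gill} states that
\[
\E(\hat\psi_a-\psi_a)^2\ge\frac{(\E\,\partial\psi_a/\partial\theta_a)^2}{\E\cI_a+\pi^2d^4}
\]
for every estimator $\hat\psi_a$. Sum over $a$.
\end{proof}

Let $\Omega$ be a signed measure on $k$-tuples of pairs, $k\le n$, with density $\phi\in L^2(P^{\otimes k})$. Write $\Av(\Omega)$ or $\Av(\phi)$ for the average of $\phi(\xi_{i_1},\dots,\xi_{i_k})$ over distinct indices. For bounded $\cF$-measurable $Z$ we have $\E[Z\Av(\Omega)]=\int Z\,d(\Omega\otimes P^{\otimes(n-k)})$. Hence, if $\Omega$ and $\Omega'$ induce the same measure on pairs of unordered clouds,
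\begin{equation}\label{eq:invisible}
\E[\Av(\Omega-\Omega')\mid\cF]=0.
\end{equation}

Let $\phi_J$ be the density of the marginal on $J\subset[k]$, and let $\Pi$ be the orthogonal projection that centers a function in each of its pairs. Hoeffding's decomposition reads $\Av(\phi)=\sum_J\Av(\Pi\phi_J)$. Terms of different \emph{orders} $|J|$ are orthogonal. For a function $\psi$ of $j$ pairs, with symmetrization $\psi_{\rm sym}$,
\begin{equation}\label{eq:hoeff}
\|\Av(\Pi\psi)\|_2^2\le\tbinom nj^{-1}\|\psi_{\rm sym}\|_2^2\le(j/n)^j\|\psi\|_2^2.
\end{equation}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $h=\log(1+K/(n-1))$, so that $T(Q)=\sum_{i,j}h_Q(x_i,y_j)$ and $\partial_Ah=pS_A$. In this proof $F=\partial_{A_1}\cdots\partial_{A_k}h$, for directions $A_i$ and $0\le k\le3$. Let $F^\circ$ be $F$ centered under $\mu$ in both variables, and put
\[
Z_F(Q)=\sum_i\big(F_Q(\xi_i)-\E F_Q\big)+\sum_{i\ne j}F^\circ_Q(x_i,y_j).
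\]
The marginals of $h$ are radial, so $T(Q)-\E T(Q)-Z_h(Q)$ does not depend on $Q$. For $k\ge1$ the marginals of $F$ vanish, so $\sum_{i,j}F_Q(x_i,y_j)=n\E F_Q+Z_F(Q)$. By taking $C_0$ large, we may assume that $m_0$ exceeds any fixed power of $\Lambda$.

\step{Step 1: pointwise bounds.}
Let $\Theta=\sqrt{(1+U)(1+V)}/s$. Derivatives of $\log K$ of order $j\ge1$ are at most $\Theta^j$, because $|S_A|\le\sqrt{UV}/\sigma$ and $|x||y|\le U+V$. The first three derivatives of $h$ with respect to $\log K$ are $O(p)$, and $h\le p(1+h)$. Therefore $|F|\le Cp\,(1+\log_+(K/n))\,\Theta^k$.

By \eqref{eq:coord}, $U_Q\le U+V$ and $\log K_Q\le\log K+V-\rho V_Q/2$. It follows that $\log_+(K_Q/n)\le w$ and $p_Q\le\min(1,e^{w-\rho V_Q/2})$. The latter gives $p_Q(1+V_Q)^{k/2}\le Cw^{k/2}$. With $\Psi=w^4(\sqrt{1+U}/s)^k$, we obtain
\begin{equation}\label{eq:pointwise}
|F|\le Cp\Psi,\qquad\sup_Q|F_Q|\le C\Psi,\qquad\|\Psi\|_{L^q(\tilde P)}\le(q\Lambda)^Cr^{-k},
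\end{equation}
the last bound by Lemma~\ref{lem:tilt}(ii).

\step{Step 2: moments.}
Write $\beta=(q\Lambda)^Cr^{-k}$ with $C$ large. We have $n^2p^2\,\mu\otimes\mu\le2m_0\tilde P$ and $\int np\,d\mu(y)\le2$. So \eqref{eq:pointwise} and H\"older's inequality give, for $q\ge2$,
\begin{equation}\label{eq:mixed}
n^2\iint|F|^q\,d\mu\,d\mu\le m_0\beta^q,\qquad n\int\Big(n\int F^2d\mu(y)\Big)^{q/2}d\mu(x)\le m_0\beta^q.
\end{equation}
The same holds with $x$ and $y$ exchanged. These quantities are unchanged if $F$ is replaced by $F_Q$, and centering multiplies them by at most $4^q$. For $q\ge1$ we also have
\begin{equation}\label{eq:diag}
n\E|F_Q|^q\le m_0\beta^q.
\end{equation}
On $\{K>n\}$ this follows from $nP\le2m_0\tilde P$ and $|F_Q|\le C\Psi$. On $\{K\le n\}$ we have $K\le2np$, so the contribution is at most $2(n^2\iint p^2)^{1/2}(n^2\iint|F|^{2q})^{1/2}$.

We now use decoupling \cite{dg} and the Rosenthal inequality for degenerate U-statistics \cite[Section 2]{glz}. For a kernel $\phi$ with vanishing $\mu$-marginals and $q\ge2$, they bound $\|\sum_{i\ne j}\phi(x_i,y_j)\|_q$ by $Cq^2$ times the largest of
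\[
\Big(n^2\iint\phi^2\Big)^{1/2},\qquad\Big(n\int\Big(n\int\phi^2\Big)^{q/2}\Big)^{1/q},\qquad\Big(n^2\iint|\phi|^q\Big)^{1/q},
\]
with the middle term taken in both orders. The usual Rosenthal inequality and \eqref{eq:diag} handle the diagonal sum. Thus, for every $Q$,
\begin{equation}\label{eq:Z}
\|Z_F(Q)\|_q\le(q\Lambda)^C\sqrt{m_0}\,r^{-k}.
\end{equation}

\step{Step 3: uniform concentration.}
Let $k\le2$. If $\|Q-Q'\|_F\le1$, then $Q'=e^{tA}Q$ for a direction $A$ and $0\le t\le2\|Q-Q'\|_F$. Applying \eqref{eq:Z} to $\partial_AF$ gives
\[
\|Z_F(Q)-Z_F(Q')\|_q\le(q\Lambda)^C\sqrt{m_0}\,r^{-k-1}\|Q-Q'\|_F.
\]
For $j\ge2$, take a $2^{-j}r$-net of $\cO(d)$ with at most $(C\sqrt d\,2^j/r)^{d^2}$ points. For $q=C_1\Lambda^3$ with $C_1$ large, the $q$-th root of this number is at most $C2^{j/2}$. Chaining along these nets gives $\|\sup_Q|Z_F(Q)|\|_q\le\Lambda^C\sqrt{m_0}\,r^{-k}$.

Apply Markov's inequality for $F=h$ and $F=\partial_{E_a}\partial_{E_{a'}}h$, and expand $A$ in the basis. Outside an event of probability $(D^2+1)e^{-q}$,
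\begin{equation}\label{eq:good}
\sup_Q|Z_h(Q)|\le\Lambda^C\sqrt{m_0},\qquad\sup_{Q,A}|Z_{\partial_A^2h}(Q)|\le\Lambda^C\sqrt{m_0}\,r^{-2}.
\end{equation}

\step{Step 4: localization.}
Let $\Delta=\log(K/K_Q)=\rho s^{-2}\langle y,(I-Q)x\rangle$. The functions $n-1+K$ and $n-1+K_Q$ have the same integral. Since relative entropy dominates the squared Hellinger distance,
\[
\E T(I)-\E T(Q)\ge n\iint\Big(\sqrt{n-1+K}-\sqrt{n-1+K_Q}\Big)^2d\mu\,d\mu\ge\frac{m_0}4\,\tilde\E(1-e^{-\Delta})_+^2.
\]
Let $\hat x=x/|x|$, and let $\zeta$ be the unit vector along the component of $y$ orthogonal to $x$. Given $(U,V,\theta)$, the pair $(\hat x,\zeta)$ is a uniform orthonormal pair. Write $(I-Q)\hat x=a_1\hat x+a_2$, with $a_1\ge0$ and $a_2\perp x$. Then
\[
\Delta=\rho s^{-2}\big(\langle x,y\rangle a_1+|x\wedge y|\langle\zeta,a_2\rangle\big).
\]
On the event of Lemma~\ref{lem:tilt}(iii), both $\langle x,y\rangle$ and $|x\wedge y|$ are at least $cs\sqrt{\bar U}$, by \eqref{eq:coord}. By the Paley--Zygmund inequality and symmetry, with conditional probability at least $c$ we have both $|(I-Q)\hat x|\ge c\|I-Q\|_F/\sqrt d$ and $\langle\zeta,a_2\rangle\ge c|a_2|/\sqrt d$. In that case $\Delta\ge c\|I-Q\|_F/(dr)$. Hence
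\[
\E T(I)-\E T(Q)\ge c\,m_0\min\big(1,\|I-Q\|_F^2/(dr)^2\big).
\]
As $T(\hat Q)\ge T(I)$, the event \eqref{eq:good} forces $\hat Q=e^{\hat tA}$ for a direction $A$ and $0\le\hat t\le\Lambda^Crm_0^{-1/4}$.

\step{Step 5: local expansion.}
For a fixed direction $A$, integration by parts and \eqref{eq:inv} give $n\E\,\partial_A^2h=-n\E[pS_A^2]=-m/\sigma^2$. By Lemma~\ref{lem:tilt}(i), $m/\sigma^2\ge cm_0/(dr^2)$. Let $\varphi(t)=T(e^{tA})$. By \eqref{eq:good}, and by \eqref{eq:diag} with $k=3$ and $q=1$, we have on $[0,\hat t]$
\[
\varphi''\le-m/\sigma^2+\Lambda^Cm_0r^{-3}\hat t+\Lambda^C\sqrt{m_0}\,r^{-2}\le-(1-\Lambda^Cm_0^{-1/4})\,m/\sigma^2.
\]
Since $\varphi'(\hat t)=0$, on the event \eqref{eq:good} we get
\begin{equation}\label{eq:linear}
\ell^2(\hat Q,I)\le\hat t^{\,2}\le(1+\Lambda^Cm_0^{-1/4})\frac{\sigma^4}{m^2}\sum_{a=1}^D\Big(\sum_{i,j}(pS_{E_a})(x_i,y_j)\Big)^2.
\end{equation}

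\step{Step 6: conclusion.}
Let $F=pS_{E_a}$, also viewed as an operator on $L^2(\mu)$. By \eqref{eq:inv},
\[
\E\Big(\sum_{i,j}F(x_i,y_j)\Big)^2=n\iint(K+n-1)F^2\,d\mu\,d\mu+n(n-1)\Tr(FKFK).
\]
The first term is $n\E[pS_{E_a}^2]=m/\sigma^2$. As $F$ is antisymmetric and $K$ is positive semidefinite, the trace equals $-\|K^{1/2}FK^{1/2}\|_\HS^2\le0$. So the right side of \eqref{eq:linear} has mean at most $(1+\frac12N^{-1/5})D\sigma^2/m$, for $C_0$ large.

The exceptional event contributes at most $4d(D^2+1)e^{-C_1\Lambda^3}$. Since $\log(m/\sigma^2)\le C\Lambda$, this is at most $\frac12N^{-1/5}D\sigma^2/m$ for $C_1$ large. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

Under the hypotheses, $N\ge d^{C_0}$ for large $d$, and $m/\sigma^2\ge cN\gg d^4$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:vt}, it suffices to prove that for every large fixed $t$,
\begin{equation}\label{eq:goal}
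\sigma^2\cI\le(1+C/t^2+o(1))\,m.
\end{equation}
Limits are taken with $t$ fixed, and constants $c_t,C_t$ may depend on $t$. Fix a direction $A$ and write $S=S_A$. All estimates are uniform in $A$.

If $\log n<d\log(1/s)-t\sqrt d$, Chebyshev's inequality in \eqref{eq:m} gives $m\ge(1-C/t^2-o(1))n$. Then \eqref{eq:goal} follows from $\cI\le n/\sigma^2$. From now on we assume $\log n\ge d\log(1/s)-t\sqrt d$.

\subsection{A truncated Markov chain}

Under $P$ we have $\log K=\eta(x)+\Delta$, where
\[
\eta(x)=d\log(1/s)+\tfrac{\rho^2}2(|x|^2-d),\qquad\Delta=\tfrac{\rho^2}2(d-|z|^2)+\rho s\langle x,z\rangle.
\]
Put $\tau(x)=(d+s^2|x|^2)^{1/2}$. We use two facts, both conditionally on $x$ and uniformly in $x\neq0$.
\begin{itemize}
\item[(F1)] The pair $((|z|^2-d)/\sqrt{2d},\langle x,z\rangle/|x|)$ converges in law to a standard Gaussian pair. So $\Delta/\tau(x)$, which is centered with variance in $[c,1]$, is asymptotically Gaussian.
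\item[(F2)] The variable $\omega d/|x|^2$ has law $\chi^2_{d-1}/(d-1)$, so it tends to $1$ in $L^1$.
\end{itemize}

For large $d$ and $a\le3t$, the function $\eta-a\tau$ increases with $|x|$. Define
\[
B=\{\eta-2t\tau\le\log n\},\qquad B_0=\{\eta+2t\tau\le\log n\}.
\]
The set $B$ is a ball of radius $R\ge\sqrt d$. Let $\tau_*$ be the value of $\tau$ on its boundary, and set $L=ne^{-\tau_*}$ and $\lambda=\tau_*/s$. The numbers $d$, $R^2$ and $\log n$ are at most $2\lambda^2$. Also $R^2\le C(d+\log n)$ and $\log n\ge\frac d2\log(1/s)\ge cd$. Together with $\log(1/s)=o(\sqrt d)$, this gives
\begin{equation}\label{eq:lambda}
\lambda=n^{o(1)},\qquad\lambda=e^{o(\tau_*)}.
\end{equation}
Let $\psi=\min(\eta+t\tau,\log L)$, a nondecreasing function of $|x|$. Define the symmetric set
\[
G=\{(x,y)\in B^2:\ \log K(x,y)\le\max(\psi(x),\psi(y))\},\qquad\text{and}\qquad\chi(x)=P(G\mid x).
\]

\begin{lemma}\label{lem:G}
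For large $d$ the following hold.
\begin{itemize}
\item[(a)] $\chi\ge1-C/t^2$ on $B_0$.
\item[(b)] If $x,x'\in B$ and $|x-x'|\le s/d$, then $\int\min\big((K\one_G)(x,y),(K\one_G)(x',y)\big)d\mu(y)\ge c_t$. In particular $\chi\ge c_t$ on $B$, and $P(G)\ge c_t$.
\item[(c)] $\E[|x|^2K\one_G]\le C_t\,d\,e^{-\sqrt d}\,m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x\in B_0$. We first check that $\eta(x)+t\tau(x)\le\log L$. This is clear if $\tau(x)\ge\tau_*/2$. Otherwise $R^2-|x|^2\ge\frac34\tau_*^2$, so $\eta(x)\le\log n+2t\tau_*-c\tau_*^2$, which suffices. Thus $(x,y)\in G$ as soon as $\Delta\le t\tau(x)$ and $y\in B$. Now $R^2-\E[|y|^2\mid x]\ge\rho^2(R^2-|x|^2)\ge8t\tau(x)$, and $|y|^2$ has conditional variance at most $4\tau(x)^2$. Chebyshev's inequality, used twice, proves (a).

(b) Let $a=6t/\rho^2$. By (F1), the event
\[
a\sqrt d\le|z|^2-d\le2a\sqrt d,\qquad\langle x,z\rangle\le-a|x|/\rho
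\]
has probability at least $c_t$. On this event $\Delta\le-3t\tau(x)$, and
\[
|y|^2\le\rho^2|x|^2-2as|x|+s^2(d+2a\sqrt d).
\]
The right side is convex in $|x|$. It is at most $R^2$ at $|x|=R$, and also at $|x|=0$ because $s^2\le1-c$. Hence $y\in B$.

Now keep $y$ fixed and replace $x$ by $x'$. This moves $z$ by at most $1/d$, so it changes $\log K$ by $o(1)$. Also $\eta(x')\ge\eta(x)-\tau(x)$, and $\eta(x)-3t\tau(x)\le\log n-t\tau_*$ by monotonicity. Thus $\log K(x',y)\le\min(\eta(x'),\log L)$, so $(x',y)\in G$. The same applies to $x'=x$, and (b) follows.

(c) By symmetry and the monotonicity of $\psi$, the left side is at most $2\E[|x|^2e^{\psi(x)}]$. On $\{\Delta\ge2t\tau(x)\}$ we have $np\ge\frac12e^{\psi(x)+\sqrt d}$. By (F1) and (F2), $m\ge c_td^{-1}e^{\sqrt d}\,\E[|x|^2e^{\psi(x)}]$.
\end{proof}

Define, on $B$ and $B^2$,
\[
\nu=\frac{\chi\,\mu}{P(G)},\qquad H(x,y)=\frac{P(G)\,K\one_G}{\chi(x)\chi(y)}.
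\]
Then $H$ is a symmetric Markov kernel with respect to the probability measure $\nu$, and $H\le C_tL\le n$. Moreover $H\,\nu\otimes\nu=gP$, where $g=\one_G/P(G)\le C_t$. Products, powers and norms of kernels below refer to $L^2(\nu)$, and $1$ denotes the constant kernel.

\begin{lemma}\label{lem:gap}
We have $\|H-1\|_{\rm op}\le1-\gamma$ with $\gamma=c_t(s/d)^2$. Consequently $\sup|H^a-1|\le n^{-10}$ for all $a\ge a_0:=2+\lceil11\gamma^{-1}\log n\rceil$.
\end{lemma}

\begin{proof}
We use the standard conductance argument. A standard Gaussian conditioned on a convex set, say $\bar\mu$, satisfies $\bar\mu(S_3)\ge c\,\mathrm{dist}(S_1,S_2)\bar\mu(S_1)\bar\mu(S_2)$ for every partition $S_1,S_2,S_3$ \cite{cv}. By Lemma~\ref{lem:G}(b), the same holds for $\nu$ with a constant $c_t$. The same lemma gives $\delta=c_t$ such that the two-step laws from points at distance at most $s/d$ are within total variation $1-\delta$.

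Given $\Sigma\subset B$, let $S_1$ be the set of points of $\Sigma$ from which $H^2$ leaves $\Sigma$ with probability less than $\delta/2$. Define $S_2\subset\Sigma^c$ likewise, and let $S_3$ be the rest. Then $\mathrm{dist}(S_1,S_2)\ge s/d$. Either $S_3$ contains half the mass of $\Sigma$ or of $\Sigma^c$, or $S_1$ and $S_2$ contain half of each. In both cases $\nu(S_3)\ge c_t(s/d)\nu(\Sigma)\nu(\Sigma^c)$. By reversibility, the stationary flow of $H^2$ from $\Sigma$ to $\Sigma^c$ is at least $\delta\nu(S_3)/4$.

Cheeger's inequality \cite{ls} says that a flow of at least $\phi\,\nu(\Sigma)\nu(\Sigma^c)$ for all $\Sigma$ implies a spectral gap of at least $\phi^2/8$. Applied to $H^2$, it gives the first claim. The second follows from $\sup|H^a-1|\le(1-\gamma)^{a-2}\sup H$.
\end{proof}

\subsection{Cancelling the score with long cycles}

\step{Step 1: the part of the score to be cancelled.}
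Let $f=(1-p)S\one_{B^2}$. Define the antisymmetric kernel $\Gamma$ by $\Gamma\,\nu\otimes\nu=fP$, that is, $\Gamma=P(G)^2fK/(\chi(x)\chi(y))$. Its marginals vanish by \eqref{eq:inv}. Using $K(1-p)=(n-1)p$ and $|S|\le R^2/s^2$ on $B^2$, we get
\begin{equation}\label{eq:Gamma}
|f|\le\lambda^C,\qquad|\Gamma|\le n\lambda^C,\qquad\sup_x\int|\Gamma(x,y)|\,d\nu(y)\le\lambda^C,\qquad\|\Gamma\|_\HS^2\le C_tm/\sigma^2.
\end{equation}
Also $\|H\|_\HS^2\le C_t\E\min(n,K)\le C_tm$.

Put $\eps^2=\E\big[f(x,y)^2\|H(y,\cdot)\|^2_{L^2(\nu)}\big]$. Since $\E[S^2\mid y]\le|y|^2/\sigma^2$, Lemma~\ref{lem:G}(c) gives $\eps^2\le C_tde^{-\sqrt d}m/\sigma^2$. Jensen's inequality and $\log(1/s)=o(\sqrt d)$ then give
\begin{equation}\label{eq:eps}
\|\Gamma H\|_\HS=\|H\Gamma\|_\HS\le C_t\eps,\qquad\eps/\gamma^2=o(\sqrt m/\sigma).
\end{equation}

\step{Step 2: the cycles.}
Let $k_0=\lceil2(a_0+1)\log n\rceil$ and $k\in\{k_0,2k_0-1\}$. Then $k\le\lambda^C\le n$. Consider the signed measure
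\[
\Gamma(v_0,v_1)H(v_1,v_2)\cdots H(v_{2k-1},v_0)\,d\nu^{\otimes2k}.
\]
Regard the even vertices as $x$'s and the odd vertices as $y$'s. Let $\Omega_k^\pm$ be the measure induced on the $k$ pairs $(v_{2i},v_{2i\pm1})$, with indices modulo $2k$. Both matchings give the same clouds. Put
\[
W_k=n\Av(\Omega_k^+-\Omega_k^-),\qquad W=2W_{k_0}-W_{2k_0-1}.
\]
By \eqref{eq:invisible}, $\E[W\mid\cF]=0$. It is therefore enough to bound $\|\sum_iS(\xi_i)-W\|_2^2$, which we do order by order. The order-zero part of $W_k$ vanishes.

Selecting $j$ edges of either matching cuts the rest of the cycle into $j$ arcs. The corresponding marginal density with respect to $P^{\otimes j}$ is the product of:
\begin{itemize}
\item a factor $g$ for each selected $H$-edge, and a factor $f$ if the $\Gamma$-edge is selected;
\item for each arc, a kernel $H^a$ or $H^a\Gamma H^{a'}$, evaluated at the ends of the arc.
\end{itemize}
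Every arc kernel is bounded by $n\lambda^C$. Call an arc \emph{long} if it has more than $2a_0$ edges. By Lemma~\ref{lem:gap}, \eqref{eq:lambda} and \eqref{eq:Gamma}, the kernel of a long arc is uniformly within $n^{-9}$ of $0$ if it contains $\Gamma$, and of $1$ otherwise.

\step{Step 3: order one.}
There is a single arc, and it is long. The signed sum of the marginals is thus $f+O(n^{-8})$. Since $\E f=0$, the order-one parts of $W_k$ and of $W$ equal $\sum_if(\xi_i)+o(1)$.

\step{Step 4: order two.}
Call the selected pairs $\xi=(x,y)$ and $\xi'=(x',y')$. At least one of the two arcs is long. In this step we drop uniform errors $O(n^{-7})$, whose total contribution is $o(1)$.

Suppose first that the $\Gamma$-edge is selected. There are $k-1$ such terms, all from $\Omega_k^+$. They equal
\[
f(\xi)g(\xi')\big[1+(H^a-1)(y,x')+(H^{a'}-1)(y',x)\big],\qquad a+a'=2k-2,\quad a\text{ odd}.
\]
The part containing $H^a-1$ has $L^2$ norm at most $C_t(1-\gamma)^{a-1}\eps$, and similarly for $a'$. So these terms sum to $(k-1)f\otimes g$, up to an error of norm $C_t\eps/\gamma$. The multiples of $f\otimes g$ cancel in $W$, because $2(k_0-1)=(2k_0-1)-1$.

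Suppose next that the $\Gamma$-edge lies in an arc. We may replace the other arc by $1$: either that arc is long, or the term is negligible both before and after the replacement. What remains is $g\otimes g$ times a kernel $H^a\Gamma H^{a'}$, and each $(a,a')$ occurs at most once per matching. If $a+a'\ge1$, the norm is at most $C_t(1-\gamma)^{a+a'-1}\eps$, by \eqref{eq:eps} and because $\Gamma$ has vanishing marginals. These terms total at most $C_t\eps/\gamma^2$.

The only term left has $a=a'=0$ and comes from $\Omega_k^-$. It is $\Phi(\xi,\xi')=g(\xi)g(\xi')\Gamma(x,y')$. It satisfies
\[
\|\Phi\|_2^2=\E\,\frac{f^2K}{\chi(x)\chi(y)},\qquad\big|\E[\Phi(\xi,\xi')\Phi(\xi',\xi)]\big|=\frac{|\Tr(\Gamma H\Gamma H)|}{P(G)^2}\le C_t\eps^2.
\]
By the first inequality of \eqref{eq:hoeff}, together with \eqref{eq:eps} and \eqref{eq:inv}, the squared norm of the order-two part of $W$ is at most
\begin{equation}\label{eq:two}
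\frac n{n-1}\|\Phi\|_2^2+o\Big(\frac m{\sigma^2}\Big)=\frac n{\sigma^2}\,\E\Big[\frac{\omega\,p(1-p)}{\chi(x)\chi(y)}\one_{B^2}\Big]+o\Big(\frac m{\sigma^2}\Big).
\end{equation}

\step{Step 5: orders $j\ge3$.}
Let $\beta_j=1$ if $j\le\log n$, and $\beta_j=n$ otherwise. In the first case some arc is long. So in both cases some arc kernel is bounded by $\beta_j\lambda^C$. Removing this arc leaves a chain of $j$ pairs joined by $j-1$ arcs.

Distinguish one of these arcs, namely the one containing $\Gamma$ if there is one. Its squared Hilbert--Schmidt norm is at most $\lambda^Cm$. Each of the other $j-2$ arcs satisfies $\sup_x\|H^a(x,\cdot)\|^2_{L^2(\nu)}\le\sup H\le C_tL$. Integrate the pairs one at a time, from the two ends of the chain towards the distinguished arc. This bounds the squared norm of the marginal density by $\beta_j^2\lambda^Cm(C_tL)^{j-2}$.

There are at most $2k^j$ marginals of order $j$. By \eqref{eq:hoeff} and \eqref{eq:lambda}, the orders $j\ge3$ of $W_k$ have total norm at most
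\[
\lambda^C\sqrt m\sum_{j\ge3}\beta_j\big(C_tk^3e^{-\tau_*}\big)^{(j-2)/2}=o(\sqrt m).
\]

\step{Step 6: conclusion.}
We have $S-f=pS$ on $B^2$, and $S-f=S$ elsewhere. Add $n\E(S-f)^2$ to \eqref{eq:two}, multiply by $\sigma^2$, and subtract $m=n\E[\omega p]$. This gives
\[
\sigma^2\cI-m\le n\E\Big[\omega p(1-p)\Big(\frac1{\chi(x)\chi(y)}-1\Big)\one_{B^2}\Big]+2n\E[\omega(1-p)\one_{x\notin B}]+o(m).
\]
By Lemma~\ref{lem:G}(a), the set $B_0^2$ contributes at most $Cm/t^2$ to the first term. By symmetry, the rest of that term is at most $C_tn\E[\omega p(1-p)\one_{x\notin B_0}]$. Since $\tau(x)\ge\sqrt d\to\infty$, (F1) and (F2) give $\E[\omega p(1-p)\mid x]=o(|x|^2/d)$ uniformly in $x$. For $x\notin B_0$ they also give $\E[\omega p\mid x]\ge c_t|x|^2/d$. So this rest is $o(m)$.

For $x\notin B$, Chebyshev's inequality and (F2) give $\E[\omega(1-p)\mid x]\le(t^{-2}+o(1))|x|^2/d$. This is at most $Ct^{-2}\E[\omega p\mid x]$, so the second term is at most $Cm/t^2$. This proves \eqref{eq:goal}, and hence Theorem~\ref{thm:main}. \qed

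\subsection{Proof of Corollary~\ref{cor}}

The variable $\log\kappa$ is asymptotically Gaussian, with mean $\alpha_1d$ and variance $\rho^2(d+2)$. This gives items 1 and 2.

For $t\in[0,1]$ we have $\E\kappa^t=s^{-td}(1-t^2\rho^2)^{-(d+2)/2}$. Under the law tilted by $\kappa^t$, the ratio $(\log\kappa)/d$ tends in probability to $\alpha_1+t\rho^2/(1-t^2\rho^2)$. Now $m\asymp\E\min(n,\kappa)$, and $\min(n,\kappa)\le n^{1-t}\kappa^t$, with equality up to a factor $e^{o(d)}$ when $\log\kappa=\log n+o(d)$. This gives item 3.

Finally take $t=1$. The ratio $m/\E\kappa$ is the tilted mean of $n/(n-1+\kappa)$, which tends to $1$ if $\alpha>\alpha_2$. Since $\E\kappa=s^{-2d-2}$, this gives item 4. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Here constants may depend on $d$ and $\eps$. We have $\sigma\le1$, and we put $\lambda=\min(\log n,\sigma^{-2})$.

\step{Step 1: upper bounds.}
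If $N<d^{C_0}$, then $\sigma\ge c$, and the bound $\ell^2\le4d$ suffices. Otherwise Proposition~\ref{prop:upper} applies. The bound $m\ge N/8$ from Lemma~\ref{lem:tilt} settles $\sigma<n^{-1/d+\eps}$. For larger $\sigma$, restrict \eqref{eq:m} to $\{U'\le\eps\lambda,\ V'\le1\}$, where $\kappa\le n$. This gives
\[
m\ge c\sigma^{-d}\int_0^{\eps\lambda}a^{d/2}e^{-(1-\rho)a/2}\,da\ge c\sigma^{-d}\lambda^{d/2+1},
\]
which yields the remaining upper bounds.

For the lower bounds, by Lemma~\ref{lem:vt} and $\cI\le n/\sigma^2$, it suffices to show that
\begin{equation}\label{eq:goal2}
\cI\le C\sigma^{-d-2}\lambda^{d/2+1}\qquad\text{for }n^{-1/d}\le\sigma\le1.
\end{equation}

\step{Step 2: a mixture of product measures.}
Let $\tau=(1-\rho)/2$. For $e=(e_1,e_2)\in\R^d\times\R^d$, let $\alpha_e=\cN(e_1,\tau I)\otimes\cN(e_2,\tau I)$. Then $P=\int\alpha_e\,P_0(de)$, where under $P_0$ the vectors $(e_1\pm e_2)/\sqrt2$ are independent with laws $\cN(0,(1\pm\rho-\tau)I)$. Let $e_\pm$ be these two vectors, standardized.

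Up to scale, $P_0$ is the law $P$ at another noise level $\sigma_0\asymp\sigma$. Adding isotropic noise commutes with rotations, so
\[
S_AP=\int S_0(e)\,\alpha_e\,P_0(de),\qquad S_0(e)=\langle e_+,Ae_-\rangle/\sigma_0.
\]

Let $\cK(e,e')=\int\frac{d\alpha_e}{dP}\frac{d\alpha_{e'}}{dP}dP$. This is the density, with respect to $P_0\otimes P_0$, of two copies of $e$ that are conditionally independent given $(x,y)$. It is thus the product of two Mehler kernels, in $e_+$ and in $e_-$, with correlations $1-\tau/(1+\rho)$ and $1/2$. Consequently
\begin{equation}\label{eq:cK}
\cK(e,e')\le C\sigma^{-d}\exp\Big(\frac{q(e)+q(e')}2-\frac{c|e_+-e_+'|^2}{\sigma^2}-c|e_--e_-'|^2\Big),
\end{equation}
where $q(e)=(\frac12-\delta)|e_+|^2+\frac13|e_-|^2$, with $\delta\asymp\sigma^2$ and $\delta\le1/20$.

Let $k=\lceil5\log n\rceil$, let $M=C_1k$ with $C_1$ large, and put $\vartheta=\log(n\sigma^d/M)$ and $\cG=\{q\le\vartheta\}$. We split $\sum_iS_A(\xi_i)=n\Av(S_AP)$ into the contributions of $\cG^c$ and $\cG$. Both are centered, by \eqref{eq:inv} applied to $P_0$.

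\step{Step 3: the contribution of $\cG^c$.}
By Jensen's inequality and chi-square tail bounds, its squared norm is at most
\[
n\int_{\cG^c}S_0^2\,dP_0\le Cn\sigma^{-2}(1+\vartheta_+)^{d/2}\exp(-\vartheta-2\delta\vartheta_+)\le C\sigma^{-d-2}(\log n)^{d/2+1}\exp(-2\delta\vartheta_+).
\]
This is within the bound \eqref{eq:goal2} if $\log n\le\sigma^{-2}$. Otherwise $\vartheta\ge\frac12\log n$, and we use $(\log n)^{d/2+1}n^{-c\sigma^2}\le C\sigma^{-d-2}$.

\step{Step 4: a truncated logarithm is almost invisible.}
The signed measure $g=S_0\one_\cG P_0$ has vanishing marginals in $e_1$ and in $e_2$. With $w_e=\alpha_e-P$, the contribution of $\cG$ is $n\int\Av(w_e)\,g(de)$.

Extend $\Av$ linearly to polynomials of degree at most $n$ in the $w_e$, reading products as tensor products. Since $\Av(\Omega\otimes P)=\Av(\Omega)$, a factor $1+w_e$ acts as $\alpha_e$. Put
\[
l(w)=\sum_{j=1}^k\frac{(-1)^{j-1}}jw^j,\qquad[e]=\E[\Av(l(w_e))\mid\cF].
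\]

Consider a rectangle with corners $e^1=(a,a')$, $e^2=(\bar a,\bar a')$, $e^3=(a,\bar a')$ and $e^4=(\bar a,a')$, all in $\{q\le\vartheta+1\}$. Write $w_i=w_{e^i}$. The measures $(\alpha_{e^1}\otimes\alpha_{e^2})^{\otimes j}$ and $(\alpha_{e^3}\otimes\alpha_{e^4})^{\otimes j}$ induce the same clouds. By \eqref{eq:invisible}, the averages of $l(w_1+w_2+w_1w_2)$ and $l(w_3+w_4+w_3w_4)$ have the same conditional expectation.

The polynomial $l(w_1+w_2+w_1w_2)-l(w_1)-l(w_2)$ contains only monomials of degree in $(k,2k]$, and its absolute coefficients sum to at most $3^{k+1}$. Each $w_i$ has mass zero, and by \eqref{eq:cK} its density has squared norm at most $Cn/M$. By \eqref{eq:hoeff}, the average of a monomial of degree $j\in(k,2k]$ has norm at most $(2Ck/M)^{j/2}\le9^{-k}$. Hence
\begin{equation}\label{eq:rect}
\big\|[e^1]+[e^2]-[e^3]-[e^4]\big\|_2\le6\cdot3^{-k}\le6n^{-5}.
\end{equation}

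When one argument of the quadratic form $q(e_1,e_2)$ is fixed, the form is minimized by taking the other equal to $\beta$ times it, for a scalar $|\beta|\le1$. Given $(a,a')\in\cG$, put $(a_j,a'_j)=(1-j/n^2)(a,a')$. For $0\le j<n^2$, consider the rectangles
\[
\{a_j,a_{j+1}\}\times\{a'_j,\beta a_j\}\qquad\text{and}\qquad\{a_{j+1},\beta a'_j\}\times\{a'_j,a'_{j+1}\}.
\]
Each corner is within $C\sqrt{\log n}/n^2$ of one of the points $(a_j,a_j')$, $(a_j,\beta a_j)$, $(\beta a_j',a_j')$, which lie in $\cG$. As $\sqrt q$ is $C/\sigma$-Lipschitz, all corners lie in $\{q\le\vartheta+1\}$. Summing \eqref{eq:rect} over these rectangles gives
\[
[(a,a')]=[(0,0)]+F_1(a)+F_2(a')+O_{L^2}(n^{-3}),
\]
where $F_1(a)$ does not depend on $a'$, and $F_2(a')$ does not depend on $a$. The measure $g$ has vanishing marginals and total variation at most $C/\sigma\le Cn$. Therefore $\|n\int[e]\,g(de)\|_2=o(1)$.

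\step{Step 5: the contribution of $\cG$.}
By Step 4 we may replace $w_e$ by $w_e-l(w_e)=\sum_{j=2}^k(-w_e)^j/j$, which has no linear term. The density of $w_e^{\otimes j}$ is the image under $\Pi$ of that of $\alpha_e^{\otimes j}$. Also $\cK\le Cn/M$ on $\cG^2$. So \eqref{eq:hoeff} gives
\[
\Big\|\frac nj\int\Av(w_e^j)\,g(de)\Big\|_2^2\le\Big(\frac jn\Big)^{j-2}\iint\cK^j\,d|g|\,d|g|\le\Big(\frac{Ck}M\Big)^{j-2}\iint\cK^2\,d|g|\,d|g|.
\]
These terms are orthogonal, and their bounds form a geometric series. Finally, \eqref{eq:cK} and Young's convolution inequality give
\begin{align*}
\iint\cK^2\,d|g|\,d|g|&\le C\sigma^{-d}\int_\cG S_0^2\exp\big(2q(e)-|e_+|^2-|e_-|^2\big)\,de_+de_-\\
&\le C\sigma^{-d-2}\int_{|e_+|^2\le3\log n}|e_+|^2\exp(-2\delta|e_+|^2)\,de_+\le C\sigma^{-d-2}\lambda^{d/2+1}.
\end{align*}
This proves \eqref{eq:goal2}. \qed

\section{Proof of Theorem~\ref{thm:transport}}\label{app:transport}

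\step{Step 1: upper bounds.}
Rescaling the $y_i$ does not change $\hat\pi$. Let $\delta^2=\frac1n\sum_i|\hat Qx_i-y_i|^2$. The Gaussian tail bound for $\|X\|_{\rm op}$ and Proposition~\ref{prop:upper} give
\[
\tfrac1n\E\|(\hat Q-I)X\|_F^2\le9\,\E\,\ell^2(\hat Q,I)+Cde^{-cn}=o(\sigma^2d).
\]
Since $c\sigma^2\le2(1-\rho)\le\sigma^2$, it follows that $\E\delta^2=(1+o(1))\,2d(1-\rho)$.

Let $W$ be the quadratic Wasserstein distance between the empirical laws of $(\hat Qx_i)$ and $(y_i)$. The triangle inequality gives $c(\hat\pi,\pi^\star)\le W+\delta$. As $W\le\delta$, the first claim follows.

Now let $\sigma$ be fixed and $1\ll d\ll\log n$. By rotation invariance of $\mu$, $W$ is at most the sum of the distances from the empirical laws of $(x_i)$ and $(y_i)$ to $\mu$. Fix $\eps\in(0,1)$. Round the ball of radius $2\sqrt d$ to an $\eps\sqrt d$-net with at most $(5/\eps)^d=o(n)$ points, and send its complement to $0$. The mean squared rounding error is at most $\eps^2d+o(d)$. After rounding, the empirical and population laws have expected total variation distance $o(1)$, on a set of diameter at most $4\sqrt d$. Hence $\E W^2=o(d)$, and $\E\,c^2\le(1+o(1))\,2d(1-\rho)$.

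\step{Step 2: lower bound.}
Take $Q^\star=I$ and $\pi^\star$ uniform, and let $\hat\pi$ be any estimator. The mutual information between $\pi^\star$ and $(X,Y)$ is at most $n\E\log K=nd\log(1/s)$. The Donsker--Varadhan inequality gives
\[
\E\sum_i\log K(x_{\hat\pi(i)},x_{\pi^\star(i)})\le nd\log(1/s)+\log\E\prod_iK(x_i,x_{\pi(i)}),
\]
where $\pi$ is uniform and independent of $X$. The left side equals
\[
nd\log(1/s)+\frac{n\rho}{2s^2}\big(2d(1-\rho)-\E\,c^2(\hat\pi,\pi^\star)\big).
\]
We evaluate the right side by cycles, as in the second-moment computations of \cite{bh,jwx}. A cycle of length $j$ contributes $\Tr K^j=(1-\rho^j)^{-d}\le M$, where $M=(1-\rho)^{-d}=n^{o(1)}$. Thus the last expectation is at most
\[
\E M^{\#\text{cycles}}=\prod_{j\le n}\Big(1+\frac{M-1}j\Big)\le e^{M(1+\log n)}=e^{o(n)}.
\]
It follows that $\E\,c^2(\hat\pi,\pi^\star)\ge2d(1-\rho)-o(1)$. \qed

\end{document}
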